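# APPROXIMATING REGULAR LANGUAGES BY LOCALLY TESTABLE LANGUAGES IN THE STRICT SENSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On positive data from an arbitrary language L, the k-TSSI algorithm of García, Vidal and Oncina converges to the smallest k-Testable Language in the Strict Sense (k-TLSS) that contains L. We determine how much larger than L this language is, for every infinite regular L, when size is measured by entropy (the logarithm of the growth rate). As k grows, the excess entropy behaves in exactly one of three ways. It is eventually zero; or it is Θ(kᵃρᵏ), with a rational and ρ<1 algebraic; or it is asymptotic to γ(log k)/k, with γ≥1 rational. The case and the constant γ can be found in polynomial time from a deterministic automaton for L. If L has positive entropy, the shortest sample from which the algorithm covers L with excess at most ε has, respectively, bounded length, length polynomial in 1/ε, or length (1/ε)^Θ(1/ε). Also, if L has positive entropy, the smallest non-strict k-Testable Language containing L always has exponentially small excess.

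## 1. INTRODUCTION.

García, Vidal and Oncina [5] gave an algorithm, k-TSSI, which computes the smallest k-TLSS containing a sample. They proved that it identifies every k-TLSS in the limit, and that larger values of k give more restricted languages. Their motivation came from Shannon's successive approximations to a language [13] and from Pattern Recognition [4], where the source is seldom known to be locally testable. They also proposed this algorithm as a basis for the inference of regular languages in general.

When the source L is not a k-TLSS, the algorithm converges to a proper superset l_k(L) of L. This raises two questions: how large is the error, and how fast does it fall as k grows? We measure the error by the difference Δ_k between the entropies of l_k(L) and L. Thus exp(Δ_k) is the factor by which inference inflates the asymptotic branching factor of the language.

It is known that Δ_k tends to 0 [9], and that it does so at least exponentially fast under a mixing assumption [3]. This paper gives the exact order of Δ_k for every infinite regular language. Only three behaviours are possible (Theorem 2.1). The slow one arises when different parts of the automaton have maximal entropy and generate the same strings, so that a finite window confuses them and closes a cycle that the automaton does not have.

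Sections 3 to 5 prove the classification. Section 6 derives the decision procedure and the amount of data needed. Section 7 compares the strict class with the non-strict one, whose inference is the closing question of [5].

## 2. SMALLEST k-TLSS CONTAINING A REGULAR LANGUAGE.

Let Σ be a finite alphabet and k≥2. For X⊆Σ\*, let l_k(X) be the smallest k-TLSS containing X. A string of length at least k belongs to l_k(X) iff its first k−1 symbols begin a string of X, its last k−1 symbols end a string of X, and each of its segments of length k occurs in a string of X. Conventions about shorter strings will not matter. The **entropy** of X is h(X) = limsup (1/n) log|X∩Σⁿ|, with natural logarithms.

Throughout, L is an infinite regular language. It is accepted by a partial deterministic automaton A with state set Q, N=|Q|, in which every state lies on an accepting path. We write q·w for the state reached from q by w, when defined. We put

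h = h(L),  λ = eʰ,  Δ_k = h(l_k(L)) − h.

The sequence Δ_k is nonnegative and nonincreasing. Implied constants may depend on A, but not on k.

A string is **legal** if it is a segment of a string of L, that is, if it labels a path of A. It is **k-legal** if all its segments of length at most k are legal. Let F and G_k be the sets of legal and of k-legal strings.

**Lemma 2.1.** h(l_k(L)) = h(G_k).

**Proof.** Every string of l_k(L) of length at least k is k-legal. Conversely, let w be k-legal, with first and last segments u and v of length k. There are strings xux′ and yvy′ in L with |x|,|y′|<N, and then xwy′∈l_k(L). ■

For δ≥0, define the **weight** of a set X of strings as

W_δ(X) = ∑_{x∈X} exp(−(h+δ)|x|).

By Lemma 2.1, Δ_k≤δ if W_δ(G_k) is finite, and Δ_k≥δ if it is infinite.

A **component** is a strongly connected component of A that contains a transition. Let F_C be the set of labels of paths inside the component C, and let λ_C = exp h(F_C). We use three standard facts. The first two hold in any finite deterministic labelled graph.

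**(F1)** λ_C is the spectral radius of the adjacency matrix of C, and λ_Cⁿ ≤ |F_C∩Σⁿ| = O(λ_Cⁿ). In A we have λ = max λ_C and |F∩Σⁿ| ≤ λⁿn^O(1) [9, Ch. 4].

**(F2)** If u∈F_C is nonempty, the number of strings of F_C of length n that avoid u is O(μⁿ) for some 0<μ<λ_C [9, Cor. 4.4.9].

**(F3)** Let M be a nonnegative matrix and α, ω nonnegative vectors. There is a p such that, on each residue class of k modulo p, the sequence αMᵏω is eventually zero or is Θ(kᵃρᵏ). Here a≥0 is an integer and ρ>0 is an eigenvalue of M. (Choose p so that the diagonal blocks of Mᵖ are primitive or zero; see [12].)

A component C is **dominant** if λ_C=λ. Two dominant components C, C′ are in the same **class** if F_C=F_C′. The common language of class i is written F_i.

We define a weighted graph Γ whose vertices are the classes. Take any sequence C₀,…,C_d of distinct dominant components, with d≥1, each reachable from the preceding one. For each such sequence, Γ has an edge of weight d from the class of C₀ to the class of C_d. Loops count as cycles. If Γ has a cycle, let γ be the largest mean weight of a cycle. It is rational, and 1≤γ≤N−1.

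**Theorem 2.1.** Let L be an infinite regular language. Exactly one of the following holds.

(i) Δ_k=0 for all large k.

(ii) Δ_k=Θ(kᵃρᵏ), for a rational a≥0 and an algebraic ρ with 0<ρ<1.

(iii) Γ has a cycle, and

γ(log k − log log k)/k − O(1/k) ≤ Δ_k ≤ γ(log k)/k + O(1/k).

Case (iii) holds if and only if Γ has a cycle.

**Example 1.** Let L consist of the strings over {0,1,#} with at most r symbols #. Its r+1 states are dominant components of a single class, so Δ_k ~ r(log k)/k.

**Example 2.** Every rational p/q≥1 occurs as γ. Take integers 0=n₀<…<n_q=p and disjoint two-symbol alphabets Σ₀,…,Σ_{p−1}, and put Σ_p=Σ₀. With new symbols # and b₁,…,b_q, let L be the union, for s=1,…,q, of the languages

b_s (Σ_{n_{s−1}})\* # (Σ_{n_{s−1}+1})\* # … # (Σ_{n_s})\*.

The classes form a ring of length p, and no edge of Γ passes over any n_s. A cycle going j times round the ring has weight at most jp and at least jq edges. Both bounds are attained together, so γ=p/q.

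## 3. FACTORIZATION OF THE k-LEGAL STRINGS.

We cut strings at certain markers, each of which identifies a class.

**Lemma 3.1.** For each class i there is a nonempty z_i∈F_i such that:

(a) z_i z_i and z_i induce the same partial map on Q;

(b) |Q·z_i| ≤ |Q·u| for every u∈F_i;

(c) z_i∉F_C for every component C outside class i.

**Proof.** Let C be outside class i. If F_i⊆F_C, the inclusion would be proper, and (F2) would give λ_C>λ. Hence F_i−F_C contains a string. Choose one for each such C, and also choose u∈F_i minimizing |Q·u|. In a component of class i, some nonempty closed path has all these strings as segments of its label. A suitable power of this label is idempotent on Q, and it satisfies (b) and (c). ■

The strings z_i are the **markers**. Let Z be their largest length, and let P_i=Q·z_i. By (a), z_i labels a loop at each state of P_i. By (c), these states lie in components of class i. Every component of class i meets P_i, since z_i labels a path inside it. Also by (c), no marker is a segment of another.

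A **piece** is a string that ends with a marker and has no proper prefix containing a marker. Its **type** is the class of that marker. The pieces form a prefix code, so every string factors uniquely as a product of pieces followed by a marker-free **tail**. This factorization has the following property:

(3.1) In every occurrence of a marker, some symbol is the last symbol of a piece.

Otherwise the occurrence would lie in the tail or in a proper prefix of a piece.

A **link** is a pair (i,c), where i is a class and c is a piece. It goes from i to the type of c, and it is called legal or k-legal when z_i c is so. It is **trivial** if z_i c∈F_i, in which case c has type i. Otherwise it is a **jump**. The links of a string with pieces c₀,…,c_r are the pairs (type of c_{s−1}, c_s), for 1≤s≤r. Note that each marker is itself a piece.

A **run** at i is a possibly empty product of pieces c for which (i,c) is trivial.

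**Lemma 3.2.**

(a) A run y at i permutes P_i and keeps each state of P_i in its component. Moreover z_i y∈F_i.

(b) If (i,c) is a jump, q∈P_i and q·c is defined, then q·c is outside the component of q.

**Proof.** (a) Let (i,c) be trivial. Since c ends with z_i, we have P_i·c = Q·z_i c ⊆ P_i. By Lemma 3.1(b), |P_i·c|≥|P_i|. So c permutes P_i, and so does every run y. Some power of y fixes each q∈P_i. The path from q labelled z_i y is therefore part of a closed path.

(b) Otherwise the path from q labelled z_i c would stay in a component of class i. ■

A run y at i is **neutral** if it fixes P_i pointwise. Then z_i y and z_i induce the same partial map, so replacing one by the other preserves legality.

**Lemma 3.3.** Let k≥Z. If u z_i v is k-legal and y is a neutral run at i, then u z_i y v is k-legal.

**Proof.** Write z=z_i. Let x be a segment of uzyv, with |x|≤k, that lies neither in uz nor in v.

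Suppose x starts in u. Then x is a prefix of u′zyv′, where u′ and v′ are the parts of x in u and in v. The string u′zv′ is a segment of uzv of length at most k. So it is legal, and hence so is u′zyv′.

Otherwise x is a segment of zyv′, where v′ is the part of x in v. If |zv′|≤k, then zv′ and zyv′ are legal. If |zv′|>k, then x is a suffix of zv′, because zy ends with z. So x is a segment of uzv. ■

**Lemma 3.4.** There are constants K≥1, θ>0 and k₀≥Z such that, for all k≥k₀, 0<δ≤1, m≥0 and every class i:

(a) the marker-free k-legal strings have W₀≤K, and the k-legal pieces longer than m have W₀ ≤ K exp(−θm);

(b) the runs at i have W_δ ≤ K/δ;

(c) the neutral runs at i of length at least m have W_δ ≥ exp(−δm)/(Kδ).

**Proof.** (a) A path of A has fewer than N transitions outside components. By (F1) and (F2), the number of marker-free legal strings of length n is therefore O(μⁿ) for some μ<λ. Choose θ>0 and k₀≥Z so that at most exp((h−θ)k₀) of them have length k₀. Cutting into blocks of length k₀ shows that there are O(exp((h−θ)n)) marker-free k-legal strings of length n, uniformly in k≥k₀. A piece is a marker-free string followed by one symbol, so both bounds follow.

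(b) Runs belong to F_i, so this follows from (F1).

(c) The permutations of P_i induced by runs form a group. Fix one run for each of its elements, and fix q∈P_i. For u∈F_i, choose α and β shorter than N so that αuβ labels a closed path at q.

Let y′ be the product of the pieces of αuβz_i. By (3.1), αuβ is a prefix of y′. Since z_i y′∈F_i, the string y′ is a run. Appending the fixed run for the inverse permutation gives a neutral run y.

We have |u| ≤ |y| ≤ |u|+O(1), and u starts among the first N positions of y. Thus each y arises from O(1) strings u. Summing over |u|≥m and using |F_i∩Σⁿ|≥λⁿ proves (c). ■

**Lemma 3.5.** Consider legal strings z_i c₁…c_r, where the c_s are pieces and c_r has type j.

(a) If such a string has exactly d≥1 jumps, then Γ has an edge of weight d from i to j.

(b) If Γ has an edge of weight d from i to j, then some such string has at least d jumps.

**Proof.** (a) Follow a path with this label. After each piece, the path is in a dominant component whose class is the type of that piece. By Lemma 3.2, the component changes exactly at the jumps. A component that has been left is never visited again.

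(b) Let C₀,…,C_d give the edge. Take a path through these components that reads, in each of them, a loop labelled by its marker. Let the path begin with the loop in C₀ and end with the loop in C_d. Remove the tail of its label. By (3.1), some piece ends in each C_s, and the last piece ends in C_d. By Lemma 3.2 there are at least d jumps. ■

## 4. SLOW CONVERGENCE.

The next lemma gives the lower bounds of both this section and the next one. It uses neutral runs of length at least k to keep the window from seeing two consecutive groups of jumps.

**Lemma 4.1.** Let k≥k₀ and 0<δ≤1, and let i₀,i₁,…,i_t=i₀ be classes, with t≥1. For s=1,…,t, let B_s be a set of products of pieces. Suppose that for every b∈B_s, the string z_{i_{s−1}}b is k-legal, has exactly d_s≥1 jumps, and ends with a piece of type i_s. Suppose also that each B_s either is a singleton or consists of single pieces. If

∏_s [ exp(−δk) (Kδ)^(−d_s) W_δ(B_s) ] ≥ 1,  (4.1)

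then Δ_k≥δ.

**Proof.** Choose b_s∈B_s for each s. Insert an arbitrary neutral run after each jump of b_s except the last one, obtaining b′_s. Then append a neutral run y_s of length at least k. Call b′₁y₁…b′_t y_t a *period*.

Every product of periods is k-legal. Indeed, a segment of length at most k cannot extend beyond both ends of any y_s. So it lies in a string y_{s−1}b′_s y_s, with the index read cyclically. Such strings are k-legal by Lemma 3.3.

Different choices give different products. To see this, prefix the product with z_{i₀} and factor it. This reveals the jumps, and hence the number of periods and the strings b_s. After each jump, and before the next if there is one, there is exactly one inserted run together with known pieces of the b_s. So the inserted runs are determined too.

By Lemma 3.4(c) and (4.1), the periods have total weight at least 1. The same then holds for products of n periods, for each n. Hence W_δ(G_k) is infinite. ■

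**Theorem 4.1.** If Γ has a cycle, the bounds of Theorem 2.1(iii) hold.

**Proof.**

*1. Lower bound.* Take a cycle with t edges and mean γ. Lemma 3.5(b) gives singletons B_s, independent of k, with ∑d_s≥γt. Put

δ = (γ log(k/log k) − K₂)/k,

where K₂ is a positive constant. For large k we have 0<δ≤γ(log k)/k and Kδ≤1. The left side of (4.1) is then at least a positive constant, independent of K₂, times

(k/log k)^(−γt) · exp(K₂t) · (k/(Kγ log k))^(γt) = exp(K₂t) (Kγ)^(−γt).

So (4.1) holds when K₂ is large enough.

*2. Upper bound.* Put K₁=γ+N²+1 and b=(K₁+1)(log k)/θ, and let k be large. Call a piece *long* if its length exceeds b. Let w be k-legal of length n, with J jumps, and with ℓ long pieces after its first piece. We claim that

J ≤ γn/(k−Z−b) + K₁(ℓ+1).  (4.2)

The long pieces divide the remaining pieces after the first into at most ℓ+1 stretches. Cut each stretch, from left to right, into maximal groups of pieces of total length at most k−Z. Every group except the last one of its stretch is longer than k−Z−b.

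A group, together with the marker before it, is legal. If it has jumps, Lemma 3.5(a) gives an edge of Γ whose weight is their number. If it has none, it does not change the class. So each stretch gives a walk in Γ with at most one edge per group.

A walk with t edges splits into cycles and a simple path, so its weight is at most γt+N². Summing over the stretches, and adding at most ℓ jumps at long pieces, gives (4.2).

Now put δ=4K²/k, and give w the modified weight

exp(−(h+δ)|w|) · k^(K₁ℓ−J).

Call a link *special* if it is a jump or its piece is long. By Lemma 3.4(a), the special k-legal links leaving any class have total modified weight at most

K/k + k^K₁ · K exp(−θb) = 2K/k.

A k-legal string that is not marker-free consists of a first piece, a run of short pieces, some pairs (special link, run of short pieces), and a tail. By Lemma 3.4(b), the choices for one such pair have total modified weight at most (2K/k)(K/δ)=1/2. So G_k has finite modified weight.

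By (4.2), each string of G_k of length n has modified weight at least

exp(−(h+δ)n) · k^(−γn/(k−Z−b) − K₁).

Therefore Δ_k ≤ δ + γ(log k)/(k−Z−b) = γ(log k)/k + O(1/k). ■

## 5. FAST CONVERGENCE.

For k≥k₀, define a matrix indexed by the classes:

E_k(i,j) = W₀({c : (i,c) is a k-legal jump from i to j}).

Its entries are finite and nonincreasing in k. Let η_k be the largest value of (∏_s E_k(i_{s−1},i_s))^(1/t) over all cycles i₀,…,i_t=i₀ of t≥1 distinct classes. Let ‖·‖ denote the largest row sum of a matrix.

**Lemma 5.1.** For any Γ, if k≥k₀ and 0<δ≤1, then

W_δ(G_k) ≤ K + (K³/δ) ∑_{n≥0} (K/δ)ⁿ ‖E_kⁿ‖.  (5.1)

Consequently, Δ_k ≤ KNη_k whenever KNη_k<1.

**Proof.** A k-legal string is marker-free, or consists of a first piece, a run, n pairs (jump, run), and a tail. So (5.1) follows from Lemma 3.4.

Splitting walks into simple cycles and a simple path shows that the spectral radius of E_k is at most Nη_k. The series therefore converges when δ>KNη_k. ■

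**Lemma 5.2.** For each pair i, j, either E_k(i,j)=0 for all large k, or E_k(i,j)=Θ(kᵃρᵏ) with an integer a≥0 and an algebraic ρ∈(0,1]. In the second case:

(a) ρ<1 unless there is a legal jump from i to j;

(b) for some m and all large k, the pieces of length at most mk contribute at least half of E_k(i,j).

**Proof.** Let H be the regular language of all strings z_i c such that (i,c) is a jump from i to j.

*1. Only strings of length O(k) matter.* Take a morphism onto a finite monoid that recognizes both H and F. By Ramsey's theorem, there is an r such that every string of length r has a nonempty segment with idempotent image. If H has no 2r-legal string, then E_k(i,j)=0 for all large k.

Otherwise let w∈H be 2r-legal. Cut w into blocks of length r and a shorter remainder, and choose such a segment v_s in each block:

w = x₀v₁x₁…v_n x_n.

The strings x₀v₁, v_s x_s v_{s+1} and v_n x_n have length at most 2r, so they are legal. (If n=0, w itself is legal.) Replacing each v_s by v_sᵏ changes none of their images, nor the image of w. The result is a k-legal string of H of length at most k|w|.

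Hence E_k(i,j) ≥ exp(−h|w|k). Choose an integer m≥2 with θm>h|w|. By Lemma 3.4(a), the strings of H longer than mk contribute o(E_k(i,j)). This proves (b). It also shows that E_k(i,j)=Θ(E′_k), where E′_k is the weight W₀ of the k-legal strings of H of length at most mk.

*2. E′_k has the form αMᵏω.* Pad such a string to length mk with a new symbol □. Write it in m rows of length k, and read the array column by column. This gives a string of length k over the alphabet (Σ∪{□})ᵐ.

The set of all strings obtained in this way, for all k, is regular. It is defined by two conditions:

- the concatenation of the rows belongs to H□\*;
- for every two consecutive rows and every cut between columns, including the two ends, the part of the upper row after the cut, followed by the part of the lower row before the cut, belongs to F□\*.

An automaton checks the first condition by computing the image of each row in a finite monoid. A nondeterministic automaton detects a violation of the second by guessing the rows and the cut, and computing the images of the two parts.

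Take a deterministic automaton for this set. Give a column with n symbols from Σ the weight λ⁻ⁿ. Then E′_k=αMᵏω, where M is a nonnegative matrix with algebraic entries.

*3. The order of E_k(i,j).* By (F3), E_k(i,j) has order kᵃρᵏ on each residue class modulo some p. Since

E_k(i,j) ≥ E_{k+1}(i,j) ≥ … ≥ E_{k+p}(i,j),

all residue classes have the same a and ρ, and ρ≤1.

Finally, suppose that no jump from i to j is legal. Then every k-legal one has |c|>k−Z, and Lemma 3.4(a) gives ρ<1. ■

**Theorem 5.1.** If Γ has no cycle, then Δ_k=Θ(η_k) for large k, and case (i) or case (ii) of Theorem 2.1 holds.

**Proof.** By Lemma 3.5(a), every cycle of classes contains a step with no legal jump. By Lemma 5.2, the geometric mean along each cycle is eventually zero, or is Θ(kᵃρᵏ) with a≥0 rational and ρ<1 algebraic. The same is true of their maximum η_k. Lemma 5.1 gives Δ_k=O(η_k).

For the lower bound, let k be large and η_k>0, and take a cycle of length t that attains η_k. Let m satisfy Lemma 5.2(b) for all its steps. Let B_s be the set of pieces of length at most mk that give k-legal jumps at step s.

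Put δ=η_k/(8K). Since δ is exponentially small, both exp(−δk) and exp(−δmk) are at least 1/2. The left side of (4.1) is therefore at least (η_k/(8Kδ))ᵗ=1. So Δ_k≥η_k/(8K). ■

Theorems 4.1 and 5.1 together prove Theorem 2.1.

For strongly connected automata, the rate has a simpler description. An illegal string is **minimal forbidden** if all its proper segments are legal.

**Corollary 5.1.** If A is strongly connected, then for large k

Δ_k = Θ( ∑ λ^(−|w|) ),

where the sum runs over the minimal forbidden strings w with |w|>k.

**Proof.** There is one class, with marker z, and Γ has no edge. The jumps are exactly the illegal links, and η_k=E_k(1,1).

If (1,c) is a k-legal jump, then zc=uwv for a minimal forbidden w with |w|>k. Each of u and v consists of a segment of z, a marker-free k-legal string and at most one further symbol. By Lemma 3.4(a), their possible values have bounded weight. This gives the upper bound.

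Conversely, let w=axb be minimal forbidden, with a,b∈Σ and |w|>k. Choose α and β shorter than N so that zαax and xbβz are legal. Every illegal segment of zαwβz contains the displayed w, so this string is k-legal.

By (3.1), w lies within the product of the pieces of zαwβz. By Lemma 3.2(a), one of the links (1,c) is then a jump. So zc=uwv with |u|,|v|≤Z+N. Each c arises from boundedly many w, whose lengths differ from |c| by O(1). This gives the lower bound. ■

**Example 3.** For L=(1+00)\*, λ is the golden ratio, and the minimal forbidden strings are the strings 10ⁿ1 with n odd. Hence Δ_k=Θ(λ⁻ᵏ).

**Example 4.** Let L=0\*{1,2}\*#{3,4}\*0\*. There are two classes, and λ=2. The long minimal forbidden strings are the strings x0ⁿy with x∈{#,3,4} and y∈{1,2,#}. So E_k(1,2)=Θ(1), E_k(2,1)=Θ(2⁻ᵏ), and the diagonal entries are O(2⁻ᵏ). Hence Δ_k=Θ(2^(−k/2)). The formula of Corollary 5.1 thus fails without strong connectivity.

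## 6. COMPLEXITY OF THE CLASSIFICATION AND SIZE OF THE SAMPLES.

**Theorem 6.1.** Given the deterministic automaton A, one can decide in polynomial time which case of Theorem 2.1 holds. In case (iii), γ can be computed in polynomial time.

**Proof.** The *follower set* of a state r of a component C is the set of labels of paths inside C that start at r. Merging states with equal follower sets gives the minimal deterministic presentation of F_C. This presentation is unique and has a synchronizing string [9, §3.3]. We use two consequences.

- F_C=F_C′ iff some state of C and some state of C′ have the same follower set.
- For each r∈C, there are arbitrarily long strings u labelling a path inside C to r, such that all paths inside C labelled u end in states with the follower set of r.

*1. Case (iii).* The dominant components are found by comparing largest real roots of integer polynomials, which takes polynomial time [1]. The classes are found by equivalence tests between deterministic automata. The heaviest edge of Γ between two classes is found by a longest-path computation in an acyclic graph. Karp's algorithm [6] then gives γ, if Γ has a cycle.

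*2. A criterion for case (i).* Call a string uxv a *k-witness* for a dominant component C if it is k-legal, it is not in F_C, and u,v∈F_C have length k.

If k≥k₀ and Δ_k>0, then η_k>0 by Lemma 5.1. So there is a cycle of k-legal jumps. Place neutral runs of length at least k before, between and after these jumps, as in Lemma 4.1. The result is a k-witness.

Conversely, suppose that a k-witness for C exists. Consider the deterministic graph whose vertices and edges are the legal strings of lengths k−1 and k, each edge being labelled by its last symbol. The edges belonging to F_C lie in one component D of this graph, and F_C⊆F_D⊆G_k. The witness also belongs to F_D. So (F2) gives λ_D>λ, and Δ_k>0.

*3. Testing the criterion.* For a dominant C and r∈C, let r∘w be r·w if that path exists and stays in C, and let it be ⊥ otherwise. Put ⊥∘w=⊥. Build a graph on Q×(C∪{⊥}) with two kinds of moves:

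- (p,r)→(p·a, r∘a), for a∈Σ such that p·a is defined;
- a *switch* (p,r)→(q,r), whenever some nonempty string y satisfies p·y=p, q·y=q and r∘y=r.

The switches are found by reachability in a triple product, so the graph is built in polynomial time. Call C *open* if some (p,⊥) with p∈C is reachable from some (r,r) with r∈C. We show that case (i) holds iff no dominant component is open.

Suppose C is open. Read the symbols along such a path, and read yᵏ at each switch. This gives a string x with r∘x=⊥. Prefix it with a string u of length at least k, chosen for r as above. Append the label of a path of length k from p inside C. The result is not in F_C. It is k-legal, since it is covered by labels of paths of A that overlap in the strings yᵏ. So there are k-witnesses for all k.

Conversely, put n₀=N²(N+1), and let uxv be a k-witness for C with k≥2n₀. Cut it into blocks of length n₀ and a shorter remainder. Choose the following paths of A:

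- one inside C for the first block, starting at a state r;
- one for each two consecutive blocks;
- one inside C for the last block and the remainder.

Each block is read by two of these paths. Their two states, together with the current value of r∘(prefix read), form a triple that repeats within the block. So a switch from the earlier path to the later one is available. Since r∘uxv=⊥, we reach (p,⊥) with p∈C, and C is open. ■

We now turn to the amount of data. Let s(ε) be the least total length of a finite sample R⊆L such that, for some k, the output l_k(R) of k-TSSI contains L and has entropy at most h+ε.

**Theorem 6.2.** Let L be an infinite regular language, and let ε tend to 0. If h>0, then:

- in case (i), s(ε) is bounded;
- in case (ii), s(ε) = (1/ε)^(h/log(1/ρ) + o(1));
- in case (iii), s(ε) = (1/ε)^((γh+o(1))/ε).

If h=0, then s(ε) is bounded by a polynomial in 1/ε.

**Proof.** Let k(ε) be the least k with Δ_k≤ε. If R⊆L⊆l_k(R), then l_k(R)=l_k(L), so an admissible sample needs k≥k(ε). It must also contain every legal string of length k as a segment, and there are at least λᵏ of these.

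Conversely, it suffices to take the strings of L shorter than k, together with one string of length at most k+2N for each initial, final and inner segment that is required. By (F1),

λ^k(ε) ≤ s(ε) ≤ λ^k(ε) · k(ε)^O(1).

By Theorem 2.1, k(ε) is bounded in case (i). It is asymptotic to log(1/ε)/log(1/ρ) in case (ii), and to (γ/ε)log(1/ε) in case (iii). ■

## 7. STRICT AND NON-STRICT LOCALLY TESTABLE LANGUAGES.

The **k-test vector** of a string consists of its initial and final segments of length k−1 and its set of segments of length k [5]. The smallest non-strict k-Testable Language containing L, written t_k(L), consists of the strings that have the same k-test vector as some string of L. For positive entropy, this larger class never converges slowly.

**Theorem 7.1.** If L is regular and h(L)>0, then h(t_k(L))−h(L)=O(exp(−σk)) for some σ>0.

**Proof.** Let A° be obtained from A by deleting all transitions outside components. Sections 3 and 5 use only the transition graph, so they apply to A°, with the same h. Let F° and G°_k be the legal and k-legal strings of A°, and take K, θ, Z and E_k for A°.

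By Lemma 3.2(b), A° has no legal jump. Hence ‖E_k‖ ≤ K exp(−θ(k−Z)). Fix 0<σ<min(θ,h), and put δ=exp(−σk). For large k, (5.1) gives

W_δ(G°_k)=O(exp(σk)).

Fix w∈L. Its path in A uses fewer than N deleted transitions. So the set S of its segments of length k that are not in F° has at most kN elements.

Let x have the same k-test vector as w, with |x|≥k. Scanning from the left, write

x = u₀s₁u₁…s_r u_r,

where each s_t belongs to S and no u_t contains a member of S. If |u_t|≥k, then u_t∈G°_k. Otherwise u_t lies in a segment of x of length k, so it belongs to F° or is a segment of a member of S.

The possible strings u_t therefore have total weight U=O(exp(σk)+k³). On the other hand, W_δ(S) ≤ kN exp(−hk). So U·W_δ(S)<1 for all large k, uniformly in w. The strings x then have finite total weight, and their entropy is at most h+δ. Since there are finitely many k-test vectors, the theorem follows. ■

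For the language {0,1}\*#{0,1}\*, the strict approximation thus has excess asymptotic to (log k)/k, while the non-strict one has exponentially small excess.

The hypothesis h>0 cannot be dropped. For L=0\*#0\*, the k-test vector of 0ᵏ#0ᵏ is shared by all strings in (0ᵏ0\*#)⁺0ᵏ0\*. The entropy of this set is asymptotic to (log k)/k.

## 8. RELATED WORKS.

The language l_k(L) is a best approximation from above, of the kind studied by Kobayashi and Yokomori [7] for reversible languages. In symbolic dynamics, the entropy of a regular language is that of a sofic shift [10], and the sets G_k describe its approximations by shifts of finite type. That their entropies converge is classical [9]. The bound Δ_k=O((log k)/k) is immediate from (F1). The rate (log k)/k is familiar from the run-length constraint that keeps two ones at least k positions apart.

The closest earlier result known to us is that of Chazottes, Ramírez and Ugalde [3]. For sofic shifts with the specification property, they prove exponential convergence of the Gibbs measures on these approximations, and of their entropies. They treat general Hölder potentials, which we do not. For the growth rate, Corollary 5.1 replaces an exponential upper bound by the exact order, and Theorem 2.1 removes all mixing and irreducibility assumptions.

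Lind [8] estimated the entropy lost when one long string is forbidden in a shift of finite type. Béal, Mignosi, Restivo and Sciortino [2] studied the growth of the set of minimal forbidden strings. Shur [14] used approximations with finitely many forbidden segments to bound the growth rates of power-free languages.

Some of our tools are borrowed. Cutting strings at synchronizing markers is standard in symbolic dynamics, and reading several rows in parallel is standard for synchronous relations. Pumping idempotent segments or common loops, in order to pass from one window length to all of them, follows the pattern arguments of Place, van Rooijen and Zeitoun [11].

## 9. CONCLUDING REMARKS.

For regular sources of positive entropy, the behaviour of k-TSSI outside its own class is decided by a small graph. If Γ has no cycle, a window of length O(log(1/ε)) and a sample of length polynomial in 1/ε reduce the excess entropy to ε. If Γ has a cycle, every k-TLSS that contains the source with this excess needs k ≥ (γ−o(1))(1/ε)log(1/ε), and k-TSSI needs a sample of exponential length.

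Three points are left open. In case (iii), we have not determined the term of order (log log k)/k. In case (ii), the construction that gives a and ρ is not polynomial, and we do not know whether a polynomial one exists. For the non-strict class, Theorem 7.1 gives an upper bound but not the exact order.

## REFERENCES.

[1] Basu, S., Pollack, R., and Roy, M.-F. "Algorithms in Real Algebraic Geometry". 2nd ed., Springer, 2006.

[2] Béal, M.-P., Mignosi, F., Restivo, A., and Sciortino, M. "Forbidden words in symbolic dynamics". Advances in Applied Mathematics, 25, 2000, pp. 163-193.

[3] Chazottes, J.-R., Ramírez, L., and Ugalde, E. "Finite type approximations of Gibbs measures on sofic subshifts". Nonlinearity, 18, 2005; arXiv:math/0402144.

[4] García, P., and Vidal, E. "Inference of k-testable languages in the strict sense and application to syntactic pattern recognition". IEEE Trans. PAMI-12, No. 9, 1990, pp. 920-925.

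[5] García, P., Vidal, E., and Oncina, J. "Learning locally testable languages in the strict sense". Proc. Workshop on Algorithmic Learning Theory, 1990.

[6] Karp, R.M. "A characterization of the minimum cycle mean in a digraph". Discrete Mathematics, 23, 1978, pp. 309-311.

[7] Kobayashi, S., and Yokomori, T. "Learning approximately regular languages with reversible languages". Theoretical Computer Science, 174, 1997, pp. 251-257.

[8] Lind, D. "Perturbations of shifts of finite type". SIAM Journal on Discrete Mathematics, 2, 1989, pp. 350-365.

[9] Lind, D., and Marcus, B. "An Introduction to Symbolic Dynamics and Coding". Cambridge University Press, 1995.

[10] Parker, A.J., Yancey, K.B., and Yancey, M.P. "Regular language distance and entropy". arXiv:1602.07715, 2016.

[11] Place, T., van Rooijen, L., and Zeitoun, M. "On separation by locally testable and locally threshold testable languages". Logical Methods in Computer Science, 10(3:24), 2014.

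[12] Rothblum, U.G. "Expansions of sums of matrix powers". SIAM Review, 23, 1981, pp. 143-164.

[13] Shannon, C.E. "A mathematical theory of communication". Bell System Technical Journal, 27, 1948.

[14] Shur, A.M. "Growth rates of complexity of power-free languages". Theoretical Computer Science, 411, 2010, pp. 3209-3223.
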